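# Masked minorities: the exact large-sample price of unknown group membership in the Teacher-Mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many remedies for machine-learning bias need to know which sub-population produced each training example. We determine what is lost when this information is missing or noisy in the Teacher-Mixture model, extended to any fixed number of groups. We assume that the teachers are linearly independent modulo the cluster centres. The learner has unlimited computation, knows the input distribution and the scalar parameters, and sees the true membership at test time and on a vanishing fraction of the training set. Sending first the dimension $d$ and then the sample ratio $\alpha=n/d$ to infinity, we prove that the optimal error on group $k$ is asymptotic to $\Lambda_k/\alpha$, with an explicit constant. With recorded membership, a group of weight $\rho$ has $\Lambda\approx0.442/\rho$ in every such geometry. With two groups, losing the membership costs less than a factor of two, and this factor is sharp. With three groups, the constant of a small minority can be asymptotic to $1/(\sqrt2\rho^2)$, and the order $\rho^{-2}$ persists under any fixed positive level of uniform noise in the recorded membership. For $K$ equal groups with zero centres, zero thresholds and no membership record, the best average constant over all geometries is asymptotic to $\sqrt2K^2/\ln K$.

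## Introduction

A classifier trained on a heterogeneous population can serve some of its members much worse than others. Common remedies reweigh the groups or give each its own model, and both need a record of group membership. That record is often absent or unreliable. It is therefore natural to ask *how much accuracy a group must lose because the learner cannot tell which examples belong to it.*

The Teacher-Mixture (T-M) model of Sarao Mannelli, Gerace, Rostamzadeh and Saglietti [1] makes this question precise. Its groups are overlapping Gaussian clouds, each labelled by its own linear teacher. The authors mitigate bias by training one student per group and coupling the students elastically. They suggest extending this method to many groups, and using clustering when membership is unavailable. They also report that, in a two-group instance, its fairness benefits survive until roughly a quarter of the memberships are wrong. Here we find the large-sample limit of every such extension.

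For a single teacher, Opper and Haussler [2] computed the optimal learning curve by the replica method, both with and without label noise. Barbier et al. [3] proved the underlying formula. Aubin et al. [4] treat networks with several hidden units on centred inputs through a matrix variational problem. For mixtures of linear classifiers, Sun, Ioannidis and Montanari [5] estimate the span of the teachers at rate $\sqrt{d/n}$ under a smooth link. Chen, De and Vijayaraghavan [6] give identifiability results and recovery algorithms, and Diakonikolas, Kane and Sun [7] give statistical-query lower bounds. For a single change-plane, the rate $d/n$ is known up to logarithms [8]. The value of component labels has also been studied when the component itself is the target of prediction [9,10]. To our knowledge, none of these works determines the optimal error of each group when membership is hidden.

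We prove matching lower and upper bounds for this error, including the constant. They reveal a source of bias that we call *masking*. At large sample size, a group's rule is learned from the examples near its decision boundary. If all other groups give the same label there, the opposite label identifies an example as belonging to the group. If the other groups disagree among themselves, neither label does. The second situation needs at least three groups, so it cannot be seen in the two-group analysis of [1].

In Sec. I we define the model and state the main formula. In Sec. II we derive sharp laws for two, three and many groups. Sec. III draws the consequences for mitigation. All proofs are in the appendices. Apart from standard probability and information theory, they use only the single-teacher theorem of [3].

## I. Modelling unknown membership

Consider the drug trial used as motivation in [1]. Suppose that the archive lists clinical measurements and outcomes, but has at best an unreliable note of each subject's group. A new patient does know their group, and we want to predict whether the drug will work for them.

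**Formal definition.** There are $K$ groups, with weights $\rho_k>0$ summing to one, centres $\mu_k\in\mathbb R^d$, unit teachers $w_k$ and thresholds $b_k$. An example is generated by
$$
c\sim\rho,\qquad x\sim\mathcal N(\mu_c,I_d),\qquad y=T_c(x):=\operatorname{sign}(w_c\cdot x+b_c).
$$
The learner sees $(x,a,y)$. The *proxy* $a$ takes finitely many values and is drawn from a channel $Q(a\mid c)$, independently of $x$ given $c$. Recorded membership is the case $a=c$. "No proxy" means that $a$ is constant.

The *scalar parameters* are $\rho$, $b$, $Q$ and the Gram matrix of the centres and teachers. They do not depend on $d$. Let $V_0$ be the span of the centres. The following assumptions hold throughout.

1. The projections of $w_1,\dots,w_K$ on $V_0^\perp$ are linearly independent.
2. The learner knows the centres and the scalar parameters. The teachers are uniformly distributed over the *admissible* configurations, meaning those with the prescribed Gram matrix.
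3. The learner receives $n=\lfloor\alpha d\rfloor$ ordinary examples and $\lceil\sqrt d\rceil$ *audited* examples $(x,c,y)$.

The audited examples allow the learned rules to be matched with the names of the groups, which symmetry could otherwise prevent.

The learner outputs one classifier per group, of any form. Let $R_k(\alpha,d)$ be the smallest achievable probability of mispredicting $T_k(x)$ at a fresh $x\sim\mathcal N(\mu_k,I_d)$.

**Remark 1.** *Unequal group variances $\Delta_k$, as in [1], reduce to this setting.* With probability tending to one, $|x|^2/d$ identifies $\Delta_c$ for all training examples at once. One then appends $\Delta_c$ to the proxy and divides $x$, $\mu_c$ and $b_c$ by $\sqrt{\Delta_c}$.

**Theoretical analysis in high dimensions.** Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Put
$$
I_0=\int_{\mathbb R}\frac{\phi^2}{\Phi},\qquad
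\kappa=\frac1{\sqrt{2\pi}\,I_0}\approx0.442,\qquad
\psi(u)=\frac1{I_0}\int_{\mathbb R}\frac{\phi(z)^2}{u+\Phi(z)}\,dz .
$$
The function $\psi$ is positive, decreasing and convex on $[0,\infty)$. It satisfies
$$
\psi(0)=1,\qquad u\psi(u)\uparrow\kappa/\sqrt2\quad\text{as }u\to\infty. \tag{1}
$$

Write $\pi_j(x,a)=\mathbb P(c=j\mid x,a)$. The two *masks* of group $k$ are
$$
M_\pm(x,a)=\frac1{\pi_k(x,a)}\sum_{j\ne k}\pi_j(x,a)\,\mathbf 1\{T_j(x)=\pm1\}.
$$
They measure how heavily group $k$ is outnumbered by other groups giving each label. Let $\mathbb E_k$ average over $a\sim Q(\cdot\mid k)$ and over $x\sim\mathcal N(\mu_k,I_d)$ conditioned on $w_k\cdot x+b_k=0$. The *efficiency* of group $k$ is
$$
\mathcal E_k=\tfrac12\,\mathbb E_k\big[\psi(M_+)+\psi(M_-)\big]\in(0,1]. \tag{2}
$$
It depends only on the scalar parameters.

**Analytical result 1.** *Under assumptions 1–3, for every group $k$,*
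$$
\lim_{\alpha\to\infty}\alpha\liminf_{d\to\infty}R_k(\alpha,d)
=\lim_{\alpha\to\infty}\alpha\limsup_{d\to\infty}R_k(\alpha,d)
=\Lambda_k:=\frac{\kappa}{\rho_k\,\mathcal E_k}. \tag{3}
$$

The proof is in Appendices A–D.

**Remark 2.** *With recorded membership, geometry has no effect at leading order.* Both masks vanish, so $\Lambda_k=\kappa/\rho_k$. This is the single-teacher constant for the group's own share of the data. In general, $1/\mathcal E_k$ is the factor by which the dataset must grow to make up for imperfect membership information.

## II. Investigating the sources of masking

We now determine how small the efficiency can be. The limits in this section concern the constants in (3), so they are taken after $\alpha\to\infty$. The proofs are in Appendix E.

### A. Two groups

**Analytical result 2.** *Let $K=2$. For all weights, centres, thresholds and proxies, and all teachers satisfying assumption 1,*
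$$
\frac{\kappa}{\rho_k}\le\Lambda_k<\frac{2\kappa}{\rho_k}.
$$
*The factor two is sharp. If every entry of $Q$ is positive, and $\rho_k\to0$ with the geometry and $Q$ fixed, then $\rho_k\Lambda_k\to2\kappa$.*

For example, with zero centres and no proxy,
$$
\mathcal E_k=\tfrac12\Big[1+\psi\Big(\frac{1-\rho_k}{\rho_k}\Big)\Big],
$$
whatever the angle between the two non-parallel teachers. The input clouds coincide, so clustering them is useless. Even so, more than half of the value of the data survives.

### B. A masked minority

Define the *exposure* $\chi$ of group $k$ as the probability, under $\mathbb E_k$, that all the other teachers agree.

**Analytical result 3.** *Let all centres be zero. Consider a group of weight $\rho$, and put $u=(1-\rho)/\rho$.*

*(a) With no proxy and any number of groups, its efficiency satisfies*
$$
\psi(u/2)\le\mathcal E\le\tfrac12[1+\psi(u)].
$$
*In particular, $\Lambda\le(1+o(1))/(\sqrt2\rho^2)$ as $\rho\to0$, uniformly over geometries.*

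*(b) With no proxy and weights $\big(\frac{1-\rho}2,\frac{1-\rho}2,\rho\big)$,*
$$
\mathcal E_3=\chi\,\frac{1+\psi(u)}2+(1-\chi)\,\psi(u/2).
$$
*If $\rho\to0$ and $\chi=o(\rho)$, then $\Lambda_1$ and $\Lambda_2$ stay bounded, while*
$$
\Lambda_3\sim\frac1{\sqrt2\,\rho^2}.
$$

*(c) For the same weights and in the same limit, any proxy whose entries are all at least a fixed $\omega>0$ gives $\Lambda_3\ge(1-o(1))\,\omega/(\sqrt2\rho^2)$.*

Two simple geometries make the exposure as small as we wish.

* **Opposite label frequencies.** Take orthonormal teachers and thresholds $(b,-b,0)$. Then $\chi=2\Phi(b)\Phi(-b)$, which is $o(\rho)$ for $b=\sqrt{2\ln(1/\rho)}$. In the drug trial, the treatment usually works for one large group and usually fails for the other.
* **An intermediate rule.** Take zero thresholds, orthonormal vectors $w_1,w_2,e$, and $w_3=\cos\theta\,(w_1+w_2)/\sqrt2+\sin\theta\,e$ with $0<\theta\le\pi/2$. Then $\chi=\frac2\pi\arctan(\sin\theta)$.

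For a minority of one per cent, the constant is about $44$ with recorded membership, and below $89$ in every two-group model. With three groups it can exceed $7000$.

**Remark 3.** *Similarity to the other groups can harm a minority at large sample size.* In the second geometry, decreasing $\theta$ increases the overlap of $w_3$ with both other teachers, and it also increases $\Lambda_3$.

### C. Many groups

Masking also affects perfectly balanced datasets.

**Analytical result 4.** *Consider $K\ge2$ groups of equal weight, with zero centres, zero thresholds and no proxy. For all linearly independent teachers,*
$$
\sum_{k=1}^K\mathcal E_k\le\sum_{i=0}^{K-1}\psi(i). \tag{4}
$$
*For each $K$, equality is approached when all pairwise teacher overlaps equal $q$ and $q\uparrow1$. Moreover, as $K\to\infty$,*
$$
(\sqrt2-o(1))\frac{K^2}{\ln K}\ \le\ \frac1K\sum_k\Lambda_k\ \le\ \Big(\frac1{\sqrt2}+o(1)\Big)K^2. \tag{5}
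$$
*Both constants are sharp. The upper one is attained by orthonormal teachers.*

With recorded membership the average is $\kappa K$. In this setting, losing the record therefore costs a factor of order at least $K/\ln K$, however the teachers are arranged.

## III. Limits of mitigation strategies

*What no method can improve.* The lower bound in (3) covers loss reweighing, coupled networks, and any combination of these with clustering. Our learner already knows the centres, so better clustering of the inputs cannot help it.

For optimal classifiers, the disparate impact used in [1] is, in the limit of (3),
$$
\frac{1-R_k}{1-R_j}=1-\frac{\Lambda_k-\Lambda_j}{\alpha}+o(1/\alpha).
$$
Any method that equalises the expected group errors must give every group an error of at least $(\max_k\Lambda_k-o(1))/\alpha$.

*What can be improved.* Every $\Lambda_k$ is finite, so no level of membership noise forces an error floor. Giving each student an imperfectly sorted slice of the data, however, sets it the wrong target.

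To see this, take zero centres and a slice containing fractions $1-p$ and $p>0$ of groups 1 and 2. Let $e\perp w_1$ be a unit vector with $e\cdot w_2>0$. At every student parallel to $w_1$, the derivative of the population cross-entropy along $e$ is
$$
-\mathbb E[\mathbf 1\{y=1\}\,e\cdot x]=-p\,\phi(b_2)\,e\cdot w_2\ne0 .
$$
Thus no minimiser of that population loss implements the rule of group 1.

The learner in our upper bound does not assign ordinary examples to groups. It spends a small part of the data locating all the boundaries roughly. It then refines each boundary from the examples in a thin slab around it, treating the other groups as label noise of a known form.

## IV. Discussion

Formula (2) identifies the geometric quantity that governs a group's error when membership is unknown: how the other groups label its decision boundary. With two groups, the resulting cost is below a factor of two. With three, it can grow in proportion to $1/\rho$. Conclusions about robustness drawn from two-group models therefore need not extend to more diverse populations.

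The results have three limitations. They concern large $\alpha$ at fixed geometry, so they do not conflict with the positive transfer or the noise threshold reported in [1] at moderate $\alpha$. The upper bound assumes known centres and scalar parameters. Finally, we do not claim that the optimal learner runs in polynomial time.

## Appendix A: Notation and outline

We write $h$ for binary entropy in nats, so that $\eta\le h(\eta)$ for $\eta\le1/2$. The variables $Z,Z'$ are independent standard Gaussians, and $P_U$ is the orthogonal projection on $U$. We put $\gamma_j=w_j\cdot\mu_j+b_j$. Constants $C,C_0,c_1,c_2>0$ do not depend on $d$, on $\alpha$, or on the slab width $L$ introduced below. Define
$$
s(u)=\frac2{u+\sqrt{u^2+4}},\qquad\text{so that}\qquad u\,s(u)\uparrow1\ \text{ as }u\to\infty .
$$

Appendix B solves an idealised problem near one boundary. Appendix C reduces the T-M model to it, given a rough location of the teachers. In Appendix D an oracle supplies that location for the lower bound, and a pilot estimator supplies it for the upper bound.

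Localising to a slab is an idea from margin-based learning [11]. The pilot uses the local entropy method of Le Cam [12]. Lemma 1 is a variant of the classical continuity of entropy under rare changes of symbols [13].

## Appendix B: The boundary problem

Fix a law $\tau$ of *offsets* $t\in\mathbb R$ and a law $\nu$ of *marks* $m=(p^-,p^+)$, where $0\le p^-\le p^+\le1$. Assume that $\Gamma^2:=\mathbb E(p^+-p^-)^2>0$.

The hidden vector is $W\sim\mathcal N(0,I_D/D)$. An example consists of independent $t\sim\tau$, $m\sim\nu$ and $g\sim\mathcal N(0,I_D)$, together with a label $Y\in\{0,1\}$. The label equals one with probability $p^+$ if $t+W\cdot g>0$, and with probability $p^-$ otherwise. Let $e(N)$ be the Bayes error for predicting $\operatorname{sign}(t+W\cdot g)$ at a fresh $(t,g)$, given $N$ examples.

### Stability

**Lemma 1.** *Let $\Theta$ be a hidden variable that determines $W$. Given $\Theta$, let the triples $(X_i,Y_i,\tilde Y_i)$ be i.i.d. and independent of a side observation $S$. Assume that:*

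* *$X_i$ is independent of $\Theta$ and contains $(t_i,m_i,g_i)$, distributed as above;*
* *given $(X_i,\Theta)$, the label $Y_i$ has the law specified above;*
* *$\tilde Y_i$ is binary, $\mathbb P(\tilde Y_i\ne Y_i)\le\eta$ and $I(S;\Theta)\le\eta N$, where $\eta\le1/2$.*

*Let $\tilde e(N)$ be the Bayes error for the same prediction task, given $S$ and $(X_i,\tilde Y_i)_{i\le N}$. Then, for every integer $1\le\ell\le N$,*
$$
e(N+\ell)-\frac{4N\sqrt{h(\eta)}}{\ell\,\Gamma}\ \le\ \tilde e(N)\ \le\ e(N-\ell)+\frac{4N\sqrt{h(\eta)}}{\ell\,\Gamma}.
$$

*Proof.* Take $N'=2N$ triples, and condition every entropy on all the $X_i$. For $0\le i<N'$, consider three sets of observations:
$$
Y_{\le i},\qquad (S,\tilde Y_{\le i}),\qquad (S,Y_{\le i},\tilde Y_{\le i}).
$$
Let $H_i,\tilde H_i,H_i^\circ$ be the corresponding conditional entropies of $Y_{i+1}$. Put $H^*=H(Y,\tilde Y\mid S)$. The chain rule and Fano's inequality give
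$$
\begin{aligned}
\sum H_i^\circ&\ge H^*-N'h(\eta),\\
\sum H_i&=H(Y)\le H^*+I(S;\Theta),\\
\sum\tilde H_i&\le H(\tilde Y\mid S)+N'h(\eta)\le H^*+N'h(\eta).
\end{aligned}
$$
Hence the averages over $i$ of $H_i-H_i^\circ$ and of $\tilde H_i-H_i^\circ$ are at most $2h(\eta)$.

Let $P_i,\tilde P_i,P_i^\circ$ be the three posterior probabilities that $t_{i+1}+W\cdot g_{i+1}>0$. They are jointly independent of $m_{i+1}$. The predictive probabilities of $Y_{i+1}=1$ are their images under $P\mapsto p^-+(p^+-p^-)P$. Each entropy difference is an expected relative entropy between two such predictions. Pinsker's inequality therefore gives
$$
H_i-H_i^\circ\ge2\Gamma^2\,\mathbb E(P_i-P_i^\circ)^2,
$$
and likewise for $\tilde P_i$. So the average of $\mathbb E|P_i-\tilde P_i|$ is at most $2\sqrt{h(\eta)}/\Gamma$.

Since $e(i)=\mathbb E\min(P_i,1-P_i)$, and similarly for $\tilde e(i)$,
$$
\sum_{i<2N}|e(i)-\tilde e(i)|\le4N\sqrt{h(\eta)}/\Gamma .
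$$
Both error sequences are non-increasing. Averaging over $N-\ell\le i<N$ gives the upper bound, and averaging over $N\le i<N+\ell$ gives the lower bound. ∎

### Solution

We use the following case of the main results of [3] (Eqs. (3)–(9) of the arXiv version). It is obtained by taking a Gaussian prior and evaluating the inner infimum in their variational formula.

**Theorem (Barbier, Krzakala, Macris, Miolane and Zdeborová).** *Let $W\sim\mathcal N(0,I_D/D)$. Observe $N$ independent standard Gaussian vectors $g_i$ and outputs $O_i=f(W\cdot g_i,A_i)$, where the $A_i$ are i.i.d. noise. Assume that $f$ takes finitely many values in $\mathbb N$ and is almost everywhere continuous in its first argument. Let $N/D\to\lambda$. For almost every $\lambda>0$, the function*
$$
\frac{s^2-1}2-\ln s+\lambda\,H\big(f(\sqrt{1-s^2}\,Z+sZ',A)\,\big|\,Z\big),\qquad 0<s\le1,
$$
*has a unique minimiser $s_*$. For these $\lambda$, put $q=1-s_*^2$ and let $W'$ be a posterior sample. Then*
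$$
|W\cdot W'|\to q\ \text{ in probability},\qquad
\mathbb E\big[\mathbb E[O_{\rm new}\mid g_{\rm new},\text{data}]^2\big]\to\mathcal C(q).
$$
*Here $\mathcal C(r)=\mathbb E\bar f(Z_1)\bar f(Z_2)$, where $\bar f=\mathbb E_Af(\cdot,A)$ and $Z_1,Z_2$ are standard Gaussians with correlation $r$.*

For a mark $m$ and $P\in[0,1]$, define
$$
k_m(P)=h\big(p^-+(p^+-p^-)P\big)-(1-P)h(p^-)-Ph(p^+).
$$
This is the mutual information across a channel with Bernoulli$(P)$ input, so $0\le k_m\le h$. Put
$$
J=\mathbb E_\nu\int_{\mathbb R}k_m(\Phi(z))\,dz>0 .
$$

**Lemma 2.** *Let $\tau$ be uniform on $[-L,L]$. For every compact $\mathcal B\subset(0,\infty)$,*
$$
\lim_{L\to\infty}\limsup_{D\to\infty}\ \sup_{\beta\in\mathcal B}\Big|2L\,e(\lfloor2L\beta D\rfloor)-\sqrt{2/\pi}\;s(\beta J)\Big|=0 .
$$

*Proof.* For any $\tau,\nu$, write $\zeta=(t+\sqrt{1-s^2}Z)/s$ and define
$$
F_\lambda(s)=\frac{s^2-1}2-\ln s+\lambda\,\mathbb E\,k_m(\Phi(\zeta)),\qquad G(s)=\mathbb E\,\Phi(-|\zeta|).
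$$

*Step 1: finitely supported $\tau$ and $\nu$.* Encode the output as $O=2\,\mathrm{index}(t,m)+Y$. Because $\mathbb E_Z\Phi(\zeta)=\Phi(t)$, the function in the theorem differs from $F_\lambda$ by a constant.

We first fix the sign of the overlap. The pair $(W,W')$ has the law of two posterior samples, and $|W|,|W'|\to1$. The second conclusion of the theorem therefore says that $\mathbb E\,\mathcal C(\hat q)\to\mathcal C(q)$, where $\hat q$ is the cosine of the angle between $W$ and $W'$. The function $\bar f$ is non-decreasing and non-constant, so $\mathbb E[Z\bar f(Z)]>0$. The Hermite expansion gives
$$
\mathcal C(q)-\mathcal C(-q)\ge2q\,\mathbb E[Z\bar f(Z)]^2 .
$$
Together with $|W\cdot W'|\to q$, this forces $W\cdot W'\to q$ in probability.

Let $P$ be the posterior probability that $t+W\cdot g>0$ at a test point. Its $r$-th moment is the probability that $r$ posterior samples all satisfy this inequality. Their Gram matrix converges to the matrix with unit diagonal and off-diagonal entries $q$. Hence $\mathbb EP^r\to\mathbb E\Phi(\zeta)^r$, with $s=s_*$. It follows that $P$ converges in law and $e(N)\to G(s_*)$.

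*Step 2: uniform $\tau$ and general $\nu$.* Round $(t,m)$ to a grid of mesh $1/r$. As $r\to\infty$, the functions $F_\lambda,G$ of the rounded problem converge to the unrounded ones, uniformly on compact subsets of $(0,1]$. Comparison with $s=1$ shows that all minimisers satisfy $-\ln s\le\frac12+\lambda\ln2$.

The rounded and unrounded labels can be coupled to differ with probability $O(1/r)$. The test signs also differ with probability $O(1/r)$. Apply Lemma 1, with the rounded labels as $Y_i$, the unrounded labels as $\tilde Y_i$, and the unrounded covariates included in $X_i$. Take $\ell=\lfloor\delta D\rfloor$, with $\lambda\pm\delta$ outside the countably many exceptional null sets.

Now send $D\to\infty$, then $r\to\infty$, then $\delta\to0$. Every limit point of $e(\lfloor\lambda D\rfloor)$ lies between the smallest and largest values of $G$ on the minimisers of $F_\lambda$.

*Step 3: large $L$.* For an integrable function $a$, a change of variables gives
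$$
2L\,\mathbb E\,a(\zeta)=s\int a(z)\,\mathbb P\big(|sz-\sqrt{1-s^2}Z|\le L\big)\,dz\ \longrightarrow\ s\int a .
$$
The convergence is uniform in $s$, since the probability is at least $\mathbb P(|z|+|Z|\le L)$. With $\lambda=2L\beta$, we obtain uniformly
$$
F_\lambda(s)\to\frac{s^2-1}2-\ln s+\beta Js,\qquad 2LG(s)\to\sqrt{2/\pi}\,s .
$$
The limiting potential is strictly convex, with minimiser $s(\beta J)$. This proves the claim for each $\beta$. Uniformity on $\mathcal B$ follows because $e$ is monotone and the limit is continuous. ∎

## Appendix C: Reduction to the boundary problem

Fix the group $k$. Define
$$
p^-(x,a)=\sum_{j\ne k}\pi_j(x,a)\mathbf 1\{T_j(x)=1\},\qquad p^+=p^-+\pi_k . \tag{6}
$$
Let $\nu$ be the law of this mark when $(x,a)$ is drawn from the whole population, conditioned on $w_k\cdot x+b_k=0$. Let $f_k$ be the population density of $w_k\cdot x+b_k$ at zero.

We first compute $J$. Two integrations by parts give
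$$
\int k_m(\Phi)=-\int z\,k_m'(\Phi)\,\phi=-\int k_m''(\Phi)\,\phi^2=\int\frac{\pi_k^2\phi^2}{p(1-p)},\qquad p=p^-+\pi_k\Phi .
$$
The boundary terms vanish because $k_m\le h$ and $k_m'(\Phi(z))=O(1+z^2)$. The integral is zero when $\pi_k=0$.

Otherwise $p=\pi_k(M_++\Phi)$ and $1-p=\pi_k(M_-+1-\Phi)$. Since $\frac1{p(1-p)}=\frac1p+\frac1{1-p}$, the integral equals $I_0\pi_k[\psi(M_+)+\psi(M_-)]$. Bayes' rule then gives
$$
A_k:=f_kJ=2I_0\,\rho_k\,\phi(\gamma_k)\,\mathcal E_k,\qquad\text{so}\qquad
\sqrt{2/\pi}\,\frac{\phi(\gamma_k)}{A_k}=\Lambda_k . \tag{7}
$$

Fix $B>1$. A *frame* consists of a subspace $U\supseteq V_0$ of dimension at most $2K$, vectors $v_1,\dots,v_K\in U$, and a number $\sigma$ with $1/B\le\alpha\sigma\le B$.

For each $\alpha$, fix a sequence $\epsilon_d\to0$. A law of admissible teachers *fits* the frame if there is a random vector $\xi$, uniform on the unit sphere of $U^\perp$, such that with probability at least $1-\epsilon_d$,
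$$
\max_j|w_j-v_j|\le B/\alpha,\qquad |w_k-v_k-\sigma\xi|\le\epsilon_d . \tag{8}
$$
It *fits exactly* if, almost surely, $w_k=v_k+\sigma\xi$ and $w_j=v_j$ for all $j\ne k$.

In this appendix, $o(1)$ refers to $d\to\infty$ followed by $\alpha\to\infty$, uniformly over frames and fitting laws. Constants may depend on $B$.

**Lemma 3.** *Put $R^*=\sqrt{2/\pi}\,\phi(\gamma_k)\,\sigma\,s(\alpha\sigma A_k)$.*

*(a) If the law fits the frame, the Bayes error on group $k$ from $\lfloor\alpha d\rfloor$ ordinary examples is at most $R^*+o(1)/\alpha$.*

*(b) If it fits exactly, the Bayes error from the ordinary and audited examples together is at least $R^*-o(1)/\alpha$.*

*Proof.* Fix a large $L$. Put
$$
D=d-\dim U,\qquad g=P_{U^\perp}x,\qquad t=(v_k\cdot x+b_k)/\sigma .
$$
Since $U$ contains the centres, $g$ is standard Gaussian and independent of $(P_Ux,a,c)$. Let $W=\varrho\,\xi$, where $\varrho$ is independent of everything else and distributed as the norm of $\mathcal N(0,I_D/D)$. Then $W\sim\mathcal N(0,I_D/D)$. Take $\Theta=(w,\xi,\varrho)$.

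*Covariates.* Call $\{|t|\le L\}$ the slab. Let $\hat m$ be the mark (6), computed with $v_j$ in place of $w_j$. Both $t$ and $\hat m$ are known functions of $(P_Ux,a)$.

By (8), the Gram matrix of the centres and the $v_j$ is within $O(1/\alpha)$ of the prescribed one. Given $(c,a,t)$, the fields $(\mu_j\cdot x,\ v_j\cdot x)_j$ are jointly Gaussian. Their mean and covariance depend continuously on this Gram matrix and on $\sigma t$. The mark is continuous in these fields, except where $v_j\cdot x+b_j=0$ for some $j\ne k$. For large $\alpha$, each such field has a bounded conditional density, because $w_j$ is not parallel to $w_k$.

Consequently, the slab has probability $2L\sigma f_k(1+o(1))$. Within it, the law of $(t,\hat m)$ converges weakly to $\mathrm{Unif}[-L,L]\otimes\nu$. The space is compact, so we can draw $(t',m')$ from $(t,\hat m)$ and fresh randomness in such a way that $(t',m')$ has exactly this product law and
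$$
\mathbb E\big(|t-t'|+|\hat m-m'|\big)=o(1).
$$
For a slab example put $X=(x,a,t',m')$. It is independent of $\Theta$, and $(t',m',g)$ has the law required by the boundary problem.

*Labels.* Put $\tilde Y=\mathbf 1\{y=1\}$. Given $(X,\Theta)$, it equals one with probability $\sum_j\pi_j\mathbf 1\{T_j(x)=1\}$. Let $Y$ be the label of the boundary problem at $(t',m',g)$. Couple the two labels through a common uniform variable.

Within the slab, every unit projection of $x$ has bounded second moment. For $j\ne k$, (8) and the density bound above therefore give
$$
\mathbb P\big(T_j(x)\ne\operatorname{sign}(v_j\cdot x+b_j)\big)=o(1).
$$
Also, $(w_k\cdot x+b_k)/\sigma-(t'+W\cdot g)\to0$ in probability, and $t'+W\cdot g$ has density at most $1/(2L)$. Hence $T_k(x)$ differs from $\operatorname{sign}(t'+W\cdot g)$ with probability $o(1)$. Outside these events the two label probabilities differ by at most $|\hat m-m'|$. Thus $\mathbb P(Y\ne\tilde Y)=o(1)$.

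*Sample size.* Condition on which examples fall in the slab. This is independent of $\Theta$. With probability tending to one, their number is
$$
N=2L\beta D(1+o(1)),\qquad\beta=\alpha\sigma f_k .
$$

*Remaining examples.* For (a), discard them. For (b), let $S$ consist of the ordinary examples outside the slab and all audited examples. Under an exact fit, the other teachers are known, so a label depends on $\Theta$ only through $T_k(x)=\operatorname{sign}(t+\xi\cdot g)$. Given $t$, this sign has entropy $h(\Phi(-|t|))$. The density of $t$ is at most $C\sigma$. Mutual information is subadditive over conditionally independent observations, so
$$
I(S;\Theta)\le Cn\sigma\int_L^\infty h(\Phi(-t))\,dt+\lceil\sqrt d\rceil\ln2\le\big(Ce^{-L^2/4}+o(1)\big)N .
$$
In both cases, Lemma 1 applies with $\eta=Ce^{-L^2/4}+o(1)$.

*Test point.* For $x\sim\mathcal N(\mu_k,I_d)$, the label $T_k(x)$ equals $\operatorname{sign}(t+W\cdot g)$ with probability tending to one as $d\to\infty$. The rest of $P_Ux$ gives no further information about this sign. The density of $t$ is $\sigma\phi(\gamma_k)(1+o(1))$ uniformly on $[-L,L]$, and at most $C\sigma$ everywhere.

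The slab therefore contributes $\sigma\phi(\gamma_k)[2L\tilde e(N)+o(1)]$ to the Bayes error. The contribution of its complement is non-negative. By predicting $\operatorname{sign}t$ there, we see that it is at most $\sigma[C\int_L^\infty\Phi(-t)\,dt+o(1)]$.

Apply Lemma 1 with $\ell=\lfloor\delta N\rfloor$, and then Lemma 2. After $d\to\infty$ and $\alpha\to\infty$, the error that Lemma 1 adds to $2L\tilde e(N)$ is at most $CL\sqrt{h(Ce^{-L^2/4})}/\delta$. This vanishes as $L\to\infty$. Finally send $\delta\to0$, and use $\beta J=\alpha\sigma A_k$. ∎

## Appendix D: Proof of Analytical result 1

### Lower bound

Reveal all $w_j$ with $j\ne k$, and let $U_0$ be their span together with $V_0$. Then $w_k=w^\parallel+re$, where $w^\parallel\in U_0$ is known and $e$ is uniform on the unit sphere of $U_0^\perp$. The number $r$ is fixed by the Gram matrix, and it is positive by assumption 1.

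Fix $B>1$, take $\alpha>B/r$, and put $\sigma=B/\alpha$. Also reveal a unit vector $e'\in U_0^\perp$, drawn uniformly among those at angle $\theta=\arcsin(\sigma/r)$ from $e$. The pair $(e,e')$ is exchangeable. So, given $e'$, we have $e=\cos\theta\,e'+\sin\theta\,\xi$, with $\xi$ uniform on the unit sphere orthogonal to $U=U_0+\mathbb Re'$.

The conditional law of the teachers thus fits exactly the frame with $v_k=w^\parallel+r\cos\theta\,e'$ and $v_j=w_j$ for $j\ne k$. Extra information cannot increase the Bayes error, so Lemma 3(b) gives
$$
\liminf_{\alpha\to\infty}\alpha\liminf_{d\to\infty}R_k\ge\sqrt{2/\pi}\,\phi(\gamma_k)\,B\,s(BA_k).
$$
By (7), the right side tends to $\Lambda_k$ as $B\to\infty$.

### A pilot estimator

**Lemma 4.** *There is a constant $C_0$ with the following property. For every $\alpha_0\ge1$, an estimator using $n_0=\lfloor\alpha_0d\rfloor$ ordinary examples returns $K$ vectors such that, with probability tending to one as $d\to\infty$, every teacher is within $C_0/\alpha_0$ of one of them.*

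*Proof.* Ignore the proxy, and write $\pi_j(x)=\mathbb P(c=j\mid x)>0$. Let $w^*$ be the true configuration and use the norm $\|w\|=\max_j|w_j|$. For admissible $w$, put
$$
\bar y_w(x)=\sum_j\pi_j(x)\operatorname{sign}(w_j\cdot x+b_j),\qquad
\mathcal D(w)=\mathbb E(\bar y_w-\bar y_{w^*})^2 .
$$
Let $\mathcal Z$ be the set of admissible zeros of $\mathcal D$. The function $\bar y_w$ is continuous away from $K$ distinct hyperplanes, and it jumps upwards across the $j$-th in the direction $w_j$. Hence every element of $\mathcal Z$ is a permutation of $w^*$.

We claim that
$$
c_1\operatorname{dist}(w,\mathcal Z)\le\mathcal D(w)\le C\|w-w^*\| . \tag{9}
$$
By an orthogonal map fixing $V_0$, we may fix $w^*$ and place $w$ in a fixed space of dimension at most $3K$. The constants then do not depend on $d$.

For the upper bound, the Gaussian probability that the $j$-th signs disagree is $O(|w_j-w_j^*|)$. The same estimate shows that $\mathcal D$ is continuous. By compactness, it suffices to prove the lower bound near each $w^\circ\in\mathcal Z$.

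For each $j$, choose a closed ball centred on the $j$-th hyperplane of $w^\circ$ that misses the others. For $w$ near $w^\circ$, the other hyperplanes of $w$ miss it too. Inside this ball, consider the region where the $j$-th signs differ. Over the central disc of half the radius, its thickness is comparable to $|(w_j-w_j^\circ)\cdot x|$. Along the hyperplane, $(w_j-w_j^\circ)\cdot x$ is affine, with gradient of norm at least $|w_j-w_j^\circ|/2$. The region therefore has volume at least a constant times $|w_j-w_j^\circ|$. On it, the input density and $|\bar y_w-\bar y_{w^\circ}|=2\pi_j$ are bounded below. This proves (9).

Put $\varepsilon=1/\alpha_0$. Minimise the empirical mean of $(y-\bar y_w(x))^2$ over a maximal $\varepsilon$-separated set of admissible configurations.

The excess loss $(y-\bar y_w)^2-(y-\bar y_{w^*})^2$ is bounded by $4$ in absolute value. It has mean $\mathcal D(w)$ and second moment at most $16\mathcal D(w)$. By Bernstein's inequality, its empirical mean is below $\mathcal D(w)/2$ with probability at most $\exp(-c_2n_0\mathcal D(w))$.

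Comparing volumes in $\mathbb R^{Kd}$, at most $K!\,(3\cdot2^{i+1})^{Kd}$ net points have distance from $\mathcal Z$ in $(2^i\varepsilon,2^{i+1}\varepsilon]$. For a large constant $i_0$,
$$
\sum_{i\ge i_0}K!\,(3\cdot2^{i+1})^{Kd}\exp(-c_1c_22^{i-1}d)\to0 .
$$
So, with probability tending to one, every net point farther than $2^{i_0}\varepsilon$ from $\mathcal Z$ has empirical excess loss at least $c_12^{i_0-1}\varepsilon$.

By (9) and Chebyshev's inequality, the net point nearest to $w^*$ has empirical excess loss at most $2C\varepsilon$, with probability tending to one. Enlarge $i_0$ so that $c_12^{i_0-1}>2C$, and take $C_0=2^{i_0}$. ∎

### Upper bound

Fix $\delta\in(0,1)$ and run the pilot with $\alpha_0=\delta\alpha$. Symmetrise it by applying an independent Haar orthogonal map fixing $V_0$ to the inputs, and the inverse map to the output. Let $U$ be the span of $V_0$ and the pilot vectors.

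From the audited examples, form the empirical means
$$
v_j=\text{mean of }\ \frac{\mathbf 1\{c=j\}\,y\,P_U(x-\mu_j)}{2\rho_j\phi(\gamma_j)},
$$
and put $\sigma^2=\max(0,1-|v_k|^2)$. We have $\mathbb E[y(x-\mu_j)\mid c=j,w]=2\phi(\gamma_j)w_j$, and $\dim U\le2K$. Hence $\mathbb E|v_j-P_Uw_j|^2=O(d^{-1/2})$. It follows that $\sigma-|P_{U^\perp}w_k|\to0$ in probability.

The joint law of $(w,U,v)$ is invariant under orthogonal maps fixing $V_0$ pointwise. Given $(U,v)$, the law of $w$ is therefore invariant under those fixing $U$ pointwise. So the direction $\xi$ of $P_{U^\perp}w_k$ is conditionally uniform. If that projection vanishes, draw $\xi$ uniformly.

Put $\alpha'=(1-\delta)\alpha$ and $B=\max(2,\,2C_0/\delta,\,1/\Lambda_k)$. By Lemma 4 and Markov's inequality, there is a sequence $\epsilon_d\to0$ for which the following holds with probability tending to one. The conditional law of $w$ given $(U,v)$ satisfies (8), with $\alpha'$ in place of $\alpha$, with probability at least $1-\epsilon_d$. Also $\alpha'\sigma\le B$.

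There are two cases.

* If $\alpha'\sigma<1/B$, output $\operatorname{sign}(v_k\cdot x+b_k)$. For large $\alpha$, the field $v_k\cdot x+b_k$ has density at most one, and it is independent of the standard Gaussian $\xi\cdot g$. The error is thus at most $\sigma\le\Lambda_k/\alpha'$, up to a term vanishing as $d\to\infty$.
* Otherwise, apply Lemma 3(a) to $\lfloor\alpha'd\rfloor$ unused examples. By $s(u)\le1/u$ and (7), the error is at most $(\Lambda_k+o(1))/\alpha'$.

Hence
$$
\limsup_{\alpha\to\infty}\alpha\limsup_{d\to\infty}R_k\le\frac{\Lambda_k}{1-\delta}.
$$
Sending $\delta\to0$ completes the proof. ∎

## Appendix E: Proofs of the geometric laws

### Analytical result 2

With two groups, one of the masks is zero at every point. Therefore
$$
\mathcal E_k=\tfrac12+\tfrac12\,\mathbb E_k\,\psi\big((1-\pi_k)/\pi_k\big)\in(\tfrac12,1].
$$
If $Q$ is positive and $\rho_k\to0$, then $\pi_k\to0$ pointwise. The law underlying $\mathbb E_k$ does not depend on $\rho$, so dominated convergence gives $\mathcal E_k\to1/2$. ∎

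### Analytical result 3

With zero centres and no proxy, $\pi_j=\rho_j$ and $M_++M_-=u$. Convexity of $\psi$ gives both inequalities in (a). By (1), $\psi(u/2)\sim\sqrt2\kappa\rho$, which gives the bound on $\Lambda$.

In (b), the masks of group 3 are $0$ and $u$ where teachers 1 and 2 agree. Both equal $u/2$ where they disagree. This gives the formula for $\mathcal E_3$ and the asymptotics of $\Lambda_3$. For groups 1 and 2, one mask is always at most $2/u$. Their efficiencies are therefore at least $\psi(2/u)/2$, which tends to $1/2$.

In (c), both masks of group 3 are at least $\omega u/2$ wherever teachers 1 and 2 disagree. By (1), $\mathcal E_3\le\chi+\sqrt2\kappa/(\omega u)$, and the claim follows.

It remains to check the two exposures. For orthonormal teachers the three fields are independent, which gives $\chi=2\Phi(b)\Phi(-b)$. For the intermediate rule, the correlation of $w_1\cdot x$ and $w_2\cdot x$ given $w_3\cdot x=0$ is $-\cos^2\theta/(1+\sin^2\theta)$. Their signs therefore agree with probability
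$$
\frac1\pi\arccos\frac{1-\sin^2\theta}{1+\sin^2\theta}=\frac2\pi\arctan(\sin\theta).\qquad∎
$$

### Analytical result 4

Here $M_+$ is the number of other teachers giving the label $+1$, and $M_-=K-1-M_+$. Put $\Psi(i)=\psi(i)+\psi(K-1-i)$. This function is convex and symmetric about $(K-1)/2$.

Draw a uniformly random great circle. Each teacher's hyperplane meets it in an antipodal pair of points, uniformly distributed on the unit sphere of that hyperplane. Almost surely these pairs are distinct.

Along the circle, the number of positive teachers changes by one at each crossing. Say that a crossing has *level* $i$ if this number moves between $i$ and $i+1$. Then $M_+=i$ at that point. Antipodal crossings have the same value of $\Psi$. Hence $2\sum_k\mathcal E_k$ is the expected sum of $\Psi(\text{level})$ over the $K$ crossings of any half-turn.

Start the half-turn where the number of positive teachers takes its minimum $r$. It ends at the maximum $K-r$. All levels lie in $\{r,\dots,K-1-r\}$, and each of these $K-2r$ levels occurs at least once. Each of the remaining $2r$ crossings contributes at most $\Psi(r)$. By convexity and symmetry, this is at most the value of $\Psi$ at each of the $2r$ levels that do not occur. So the total is at most
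$$
\sum_{i=0}^{K-1}\Psi(i)=2\sum_{i=0}^{K-1}\psi(i),
$$
which proves (4).

For common overlap $q$, write the fields as $\sqrt q\,Z+\sqrt{1-q}\,G_j$, with independent standard Gaussians. Condition on the $k$-th field being zero. The $j$-th field then has the sign of $G_j-G_k$, where $G_k\sim\mathcal N(0,q)$ and the other $G_j$ are unchanged. As $q\uparrow1$, $M_+$ becomes uniform on $\{0,\dots,K-1\}$. Thus every $\mathcal E_k$ tends to $K^{-1}\sum_{i<K}\psi(i)$.

By (4), Jensen's inequality and (1),
$$
\frac1K\sum_k\Lambda_k\ge\frac{\kappa K^2}{\sum_{i<K}\psi(i)}\sim\frac{\sqrt2K^2}{\ln K}.
$$
The common-overlap family approaches equality, so the lower constant in (5) is sharp.

The upper bound in (5) is Analytical result 3(a) with $\rho=1/K$. For orthonormal teachers, $M_+$ is Binomial$(K-1,\frac12)$. For any fixed $\varepsilon>0$, it lies within $\varepsilon K$ of $K/2$ outside an event of exponentially small probability. By (1), $\mathcal E_k\sim\sqrt2\kappa/K$, and so $\Lambda_k\sim K^2/\sqrt2$. ∎

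## References

[1] S. Sarao Mannelli, F. Gerace, N. Rostamzadeh and L. Saglietti, *Bias-inducing geometries: an exactly solvable data model with fairness implications*, arXiv:2205.15935.

[2] M. Opper and D. Haussler, *Calculation of the learning curve of Bayes optimal classification algorithm for learning a perceptron with noise*, COLT (1991); see also Phys. Rev. Lett. 66, 2677 (1991).

[3] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, PNAS 116, 5451 (2019); arXiv:1708.03395.

[4] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborová, *The committee machine: computational to statistical gaps in learning a two-layers neural network*, arXiv:1806.05451.

[5] Y. Sun, S. Ioannidis and A. Montanari, *Learning mixtures of linear classifiers*, ICML (2014); arXiv:1311.2547.

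[6] A. Chen, A. De and A. Vijayaraghavan, *Algorithms for learning a mixture of linear classifiers*, ALT, PMLR 167, 205 (2022).

[7] I. Diakonikolas, D. M. Kane and Y. Sun, *SQ lower bounds for learning mixtures of linear classifiers*, arXiv:2310.11876.

[8] D. Mukherjee, M. Banerjee and Y. Ritov, *On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions*, arXiv:2105.11591.

[9] V. Castelli and T. M. Cover, *The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter*, IEEE Trans. Inf. Theory 42, 2102 (1996).

[10] M. Lelarge and L. Miolane, *Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting*, arXiv:1907.03792.

[11] M.-F. Balcan, A. Broder and T. Zhang, *Margin based active learning*, COLT (2007).

[12] L. Le Cam, *Convergence of estimates under dimensionality restrictions*, Ann. Statist. 1, 38 (1973).

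[13] P. C. Shields, *The Ergodic Theory of Discrete Sample Paths*, American Mathematical Society (1996).
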